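# An Exponential Quantum Advantage for Secret Sharing over Binary-Input Broadcast Channels with Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret sharing among $L$ users over a memoryless classical-quantum broadcast channel that has a fixed input alphabet and whose outputs are independent given the input. The users form $L/2$ pairs, and a set is authorized if it contains a pair. For classical channels with $q\ge2$ inputs, we prove that the largest possible secret sharing capacity is $\exp(-\Theta(L^{1/(q-1)}))$, which is exponentially small for a binary input. With quantum outputs it is $L^{-\Theta(1)}$. Specifically, for every large $L$ we construct a binary-input channel with ten-dimensional outputs over which any user can receive, at an inverse-polynomial rate, a message that is private from all the other users together. For this channel and access structure, the achievable rate of Welling, Chou, and Yener is at most $2^{-\Omega(L)}$. It remains so if it is either evaluated on blocks of any length or given a single-letter auxiliary variable.

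## I. Introduction

A secret sharing scheme [1], [2] gives each of $L$ users a share, so that authorized coalitions can recover a secret and other coalitions learn nothing. Zou, Liang, Lai, and Shamai [3] proposed to deliver the shares over a classical broadcast channel whose outputs are independent given the input. Welling, Chou, and Yener [4] considered classical-quantum broadcast channels $W$. For a monotone access structure $\mathbb A$ with unauthorized sets $\mathbb B$, their one-shot analysis yields the achievable rate
$$R_{\rm h}(W,\mathbb A)\triangleq\max_{P_X}\Big[\min_{\mathcal B\in\mathbb B}H(X|Y_{\mathcal B})-\max_{\mathcal A\in\mathbb A}H(X|Y_{\mathcal A})\Big].\tag{1}$$
This is the capacity when the channel is classical and all users are needed for recovery.

This paper asks how far (1) can be improved for other access structures, and whether quantum outputs allow rates that no classical channel allows. We keep the independent noise of [3], fix the input alphabet, and let $L$ grow. The dealer then has to address many users separately with a few common signals.

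The closest earlier work concerns a single receiver and a single eavesdropper. Tikku, Berta, and Renes [5], building on [6], showed that the private information of binary-input classical-quantum wiretap channels is not additive. Their examples slightly shift a noise threshold, and they ask how large the effect can be; see also [7]. Zhu and Wang [8] superactivated private capacity through an asymmetry between the supports seen by the receiver and by the eavesdropper. Our code uses an approximate form of this asymmetry, a longer version of the parity encoding of [5], and the phase encoding used in quantum fingerprinting [9]. Its main new ingredient lets the dealer choose which of $L$ users benefits from the asymmetry, even when the others collude.

Our contributions, all for independent noise, are as follows.

- **A construction.** For large $L$, one binary-input channel gives every user an inverse-polynomial private rate against all the others. Any perfect classical secret sharing scheme can be run over it with polynomial overhead.
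- **A tight classical bound.** For the access structure generated by $L/2$ disjoint pairs, the best classical channel with a fixed number $q$ of inputs has capacity $\exp(-\Theta(L^{1/(q-1)}))$.
- **An exponential improvement of (1).** For our channel and this access structure, the capacity exceeds (1), its multi-letter version, and the single-letter rate of [3] by a factor $2^{\Omega(L)}$.

Sections II and III give the notation and the model, and Section IV states the results. Section V collects supporting lemmas. Sections VI and VII prove the quantum and classical results, and Section VIII concludes.

## II. Notation and Preliminaries

Logarithms are to base two, $h$ is the binary entropy, and $\mathsf P(v)\triangleq vv^\dagger$ for any vector $v$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that are absolute, or that depend only on $q$ when $q$ is present. They are used for sufficiently large $L$.

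The Bures distance between positive semi-definite operators is defined by
$$d^2(\alpha,\beta)\triangleq\operatorname{Tr}\alpha+\operatorname{Tr}\beta-2\|\sqrt\alpha\sqrt\beta\|_1 .$$
We use the following standard consequences of the properties of the fidelity [10].

- $d$ is a metric that does not increase under channels. If a test accepts two states with probabilities $a$ and $a'$, then $d^2\ge(\sqrt a-\sqrt{a'})^2$.
- $d(\mathsf P(v),\mathsf P(w))\le\|v-w\|$ and $d^2(\alpha,\beta)\le\|\alpha-\beta\|_1$.
- $d^2$ is homogeneous of degree one, and $d^2(\sum_i\alpha_i,\sum_i\beta_i)\le\sum_i d^2(\alpha_i,\beta_i)$. In particular, dropping a common summand gives an upper bound.
- $d^2$ is subadditive on tensor products of states.

The *cost* of replacing $\alpha$ by $\beta$ means $d^2(\alpha,\beta)$.

We also use two coding theorems for a wiretap channel with classical input $X$, receiver $Y$, and eavesdropper $Y'$. In both, $U$ is classical and affects the outputs only through $X$.

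- For quantum outputs and any $P_{UX}$, every rate below $I(U;Y)-I(U;Y')$ is achievable [11], [12]. The error probability, and the trace distance between the eavesdropper's state and a fixed state, vanish uniformly over messages.
- For classical outputs, no rate above $\max_{P_{UX}}[I(U;Y)-I(U;Y')]$ is achievable with vanishing average error and $o(n)$ bits of leakage in $n$ uses [13].

## III. Problem Statement

**Definition 1.** A *product channel* with $q$ inputs maps $x\in\mathcal X$, $|\mathcal X|=q$, to a state $W_1(x)\otimes\cdots\otimes W_L(x)$ of finite-dimensional systems $Y_1,\dots,Y_L$. It is *classical* if every $Y_l$ is classical.

An access structure $\mathbb A$ is a nonempty family of nonempty subsets of $[1:L]$ that is closed under taking supersets. We write $\mathbb B\triangleq2^{[1:L]}\setminus\mathbb A$.

**Definition 2.** A $(2^{nR},n)$-code consists of a randomized encoder from a uniform secret $S\in[1:2^{nR}]$ to $\mathcal X^n$ and, for each $\mathcal A\in\mathbb A$, a measurement of $Y^n_{\mathcal A}$ with outcome $\hat S_{\mathcal A}$. The rate $R$ is achievable if a sequence of codes and states $\omega_{Y_{\mathcal B}^n}$ satisfies
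$$\max_{\mathcal A\in\mathbb A}\Pr[\hat S_{\mathcal A}\ne S]\to0\qquad\text{(Reliability)},$$
$$\max_{\mathcal B\in\mathbb B}\|\rho_{SY^n_{\mathcal B}}-\rho_S\otimes\omega_{Y^n_{\mathcal B}}\|_1\to0\qquad\text{(Security)}.$$
The capacity $C(W,\mathbb A)$ is the supremum of achievable rates.

By continuity of the conditional entropy, security implies $I(S;Y^n_{\mathcal B})=o(n)$.

Let $C_{\rm priv}(W)$ be the minimum over $l$ of the wiretap capacity when the receiver is User $l$ and the eavesdropper holds all the other outputs. Let $\sigma(\mathbb A)$ be the infimum, over perfect classical schemes for $\mathbb A$, of the total length of the shares divided by the length of the secret. The rate of [3], which adds an auxiliary variable to (1), is
$$R_{\rm aux}(W,\mathbb A)\triangleq\max_{P_{UX}}\Big[\min_{\mathcal A\in\mathbb A}I(U;Y_{\mathcal A})-\max_{\mathcal B\in\mathbb B}I(U;Y_{\mathcal B})\Big].$$

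**Definition 3.** For even $L$, the *pairing structure* $\mathbb M_L$ consists of the sets that contain $\{2i-1,2i\}$ for some $i$.

Giving each pair an independent additive sharing of the secret shows that $\sigma(\mathbb M_L)\le L$.

## IV. Results

Our main result is the following construction. We have not optimized the exponent.

**Theorem 1.** For every sufficiently large $L$, there is a binary-input product channel $W^{(L)}$, with an output of dimension $10$ for each user, such that
$$C_{\rm priv}(W^{(L)})\ge L^{-333}.$$
Consequently, $C(W^{(L)},\mathbb A)\ge L^{-333}/\sigma(\mathbb A)$ for every access structure $\mathbb A$. For even $L$, $C(W^{(L)},\mathbb M_L)\ge L^{-334}$.

*Proof:* See Section VI.

No classical product channel with a fixed input alphabet has this property, however large its output alphabets are.

**Theorem 2.** Fix $q\ge2$ and let $L\to\infty$ through even integers. With $W$ ranging over classical product channels with $q$ inputs,
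$$\sup_W C(W,\mathbb M_L)=\exp\big(-\Theta(L^{1/(q-1)})\big),$$
where the constants depend only on $q$. The same holds for $\sup_WC_{\rm priv}(W)$. For $q=2$, the first supremum is $O(L\,2^{-L/40})$.

*Proof:* See Section VII.

Both restrictions on $W$ are needed. With correlated noise, a binary-input channel can perform the sharing itself. With $2^L$ inputs, the dealer can send each user a separate bit.

We next compare Theorem 1 with the known achievable rates.

**Theorem 3.** Let $L$ be even.

(a) For every product channel $W$ with $q$ inputs and every $n\ge1$,
$$\tfrac1nR_{\rm h}(W^{\otimes n},\mathbb M_L)\le2^{-L/2}\log q .$$

(b) There is $c_0>0$ such that, for all sufficiently large $L$, the channel constructed for Theorem 1 satisfies $R_{\rm aux}(W^{(L)},\mathbb M_L)\le2^{-c_0L}$.

*Proof:* See Appendix A.

Thus neither blocking nor an auxiliary variable alone brings (1) near the capacity. Our code uses both.

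**Corollary 1.** Fix $q\ge2$. For all sufficiently large even $L$, with $W$ ranging over all product channels with $q$ inputs,
$$L^{-334}\le\sup_WC(W,\mathbb M_L)\le\frac{4\log q}{L}.$$

*Proof:* See Appendix B.

## V. Supporting Results

### A. Bures Distance

The first lemma is standard.

**Lemma 1.** Let $U$ be a uniform bit, and let $d$ be the Bures distance between the two conditional states of $Y$. Then
$$d^2/2\le I(U;Y)\le h(d^2/4).$$
If $Y$ is classical, then also $I(U;Y)\le d^2/\ln2$.

*Proof:* Let $F=1-d^2/2$. Some measurement has outcome distributions $P,Q$ with $\sum\sqrt{PQ}=F$ [10]. Since $h(a)\le2\sqrt{a(1-a)}$, the entropy of $U$ given this outcome is at most $F$, which proves the lower bound.

By Uhlmann's theorem, the two states have purifications with overlap $F$. Their mixture has entropy $h((1-F)/2)$, which proves the upper bound.

For classical $P,Q$, bounding relative entropy by $\chi^2$-divergence gives $I(U;Y)\ln2\le\sum\frac{(P-Q)^2}{2(P+Q)}\le d^2$. ∎

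**Lemma 2.** If $0\le\alpha\le\kappa\tau$ with $\kappa>0$, then $d^2(\tau+\alpha,\tau)\le\frac\kappa4\operatorname{Tr}\alpha$.

*Proof:* Drop the common summand $\tau-\alpha/\kappa$. The squared distance becomes $(\sqrt{1+1/\kappa}-\sqrt{1/\kappa})^2\operatorname{Tr}\alpha$. ∎

### B. From Private Links to Secret Sharing

**Lemma 3.** $C(W,\mathbb A)\ge C_{\rm priv}(W)/\sigma(\mathbb A)$.

*Proof:* Run many independent copies of a perfect scheme. Send the shares of User $l$ in a separate time slot, with a wiretap code of rate close to $C_{\rm priv}(W)$. Every user decodes its shares, so reliability holds.

Fix $\mathcal B\in\mathbb B$. In the slot of each $l\notin\mathcal B$, its state is close to a fixed state, whatever the shares are. In the remaining slots, its state depends only on its own shares, which are independent of the secret. ∎

### C. Comparison of Channels

The next lemma is an approximate form of the concavity criterion for the less noisy order [14].

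**Lemma 4.** Let $V,V'$ be classical-quantum channels on the same $q$ inputs, with outputs $Y,Y'$, and let $0<\varepsilon\le1/2$. Write $V(\pi)$ for the output state under the input distribution $\pi$. Suppose that $H(V'(\pi))-H(V(\pi))$ is concave on $\{\pi:\min_x\pi_x\ge\varepsilon/q\}$. Then every $P_{UX}$ satisfies
$$I(U;Y)\le I(U;Y')+2h(\varepsilon).$$

*Proof:* With probability $\varepsilon$, replace $X$ by an independent uniform input, and call the new outputs $\tilde Y,\tilde Y'$. Jensen's inequality gives $I(U;\tilde Y)\le I(U;\tilde Y')$. Revealing whether the replacement occurred changes each side by an amount in $[0,h(\varepsilon)]$. Hence $(1-\varepsilon)I(U;Y)-h(\varepsilon)\le(1-\varepsilon)I(U;Y')$. ∎

The last lemma uses the familiar device of maximizing a determinant.

**Lemma 5.** Every finite family $(\Phi_i)$ of positive semi-definite $r\times r$ matrices has a set of indices $\mathcal G$, with $|\mathcal G|\le5r$, such that $4\Phi_j\le\sum_{i\in\mathcal G}\Phi_i$ for all $j\notin\mathcal G$.

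*Proof:* We may assume that there are more than $5r$ indices. For $\varepsilon>0$, choose $\mathcal G$ of size $5r$ to maximize $\det T$, where $T=\varepsilon I+\sum_{i\in\mathcal G}\Phi_i$. Some $i\in\mathcal G$ has $\operatorname{Tr}T^{-1}\Phi_i\le1/5$. For $j\notin\mathcal G$,
$$\det T\ge\det(T-\Phi_i+\Phi_j)\ge\det(T-\Phi_i)\,(1+\operatorname{Tr}T^{-1}\Phi_j)\ge\tfrac45\det T\,(1+\operatorname{Tr}T^{-1}\Phi_j).$$
Thus $\operatorname{Tr}T^{-1}\Phi_j\le1/4$, so $4\Phi_j\le T$. Let $\varepsilon\to0$ along a sequence on which $\mathcal G$ is constant. ∎

## VI. Proof of Theorem 1

### A. Overview

In each channel use, every user receives a weakly modulated qubit. With small probability it also receives a *tag*, which is a four-dimensional state that depends on the input and on the user.

To address User $l$, the dealer sends one *header* letter followed by many letters that describe a *reference vector*. The qubits deliver this vector to each user with the same small probability. A bit $U$ affects the joint distribution of the header and the reference.

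The reference is matched to the tag of User $l$. With that tag, a joint measurement detects $U$. With any other tag, the effect of $U$ is smaller by a factor of order at least $L^3$. This outweighs the factor $L^2$ that the other users gain by pooling their chances of receiving a tag and a reference.

### B. The Channel

Set
$$s=L^{-3},\qquad \nu=L^{-10},\qquad t=L^{-16},\qquad \theta=L^{-66},\qquad p=L^{-114}.$$
Index the coordinates of $\mathbb C^4$ by $a\in\{0,1,2,3\}$, and let $\mathbf 1$ be the all-ones vector. For $l\in[1:L]$, define
$$z_l=(2+l/L,\,1,\,0,\,-1),\qquad\mathcal N_l=\operatorname{span}\{\mathbf1,z_l\}.$$
Let $\Pi_l$ be the orthogonal projector onto $\mathcal N_l$, and set
$$E_l=I-(1-s)\Pi_l,\qquad e_{l,a}=E_l|a\rangle .$$
Thus $E_l$ multiplies $\mathcal N_l$ by $s$ and fixes $\mathcal N_l^\perp$.

The entries of $z_l$ lie in $[-1,3]$ and differ by at least $1$. A nonzero vector of $\mathcal N_l$ therefore has at most one zero entry, so any two columns of $I-\Pi_l$ are linearly independent. Since $E_l^2\ge I-\Pi_l$ and $z_l(0)$ lies in the compact interval $[2,3]$,
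$$\text{the Gram determinant of } e_{l,a},e_{l,b}\text{ is }\gtrsim1\quad\text{for }a\ne b.\tag{2}$$
In particular, $1\lesssim\|e_{l,a}\|\le1$.

The inputs are $x=\pm1$. Define
$$w_+=(1,t^2,t^4,0),\qquad w_-=(0,t^4,t^2,1),\qquad\rho_{l,x}=\frac1{n_{l,x}}\sum_aw_x(a)\,\mathsf P(e_{l,a}),$$
where the normalization satisfies $1\lesssim n_{l,x}\le2$. With $\psi_x=\sqrt{1-\theta^2}\,|0\rangle+x\theta|1\rangle$, User $l$ receives
$$W^{(L)}_l(x)=\mathsf P(\psi_x)\otimes\big(p\,\rho_{l,x}\oplus(1-p)\big)$$
on $\mathbb C^2\otimes(\mathbb C^4\oplus\mathbb C)$. We say that the tag is *present* when the second factor lies in $\mathbb C^4$. This has probability $p$, independently of the input.

### C. Coding Scheme

Fix the intended user $l$. The integer vector $\zeta=4Lz_l-(2L+l)\mathbf1$ is orthogonal to $\mathbf 1$, so $\Pi_l=\mathsf P(\mathbf1)/4+\mathsf P(\zeta)/\|\zeta\|^2$. With $Q=4L^3\|\zeta\|^2$, the matrix $QE_l$ has integer entries in $[-Q,Q]$. Let $m=8Q\asymp L^5$.

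Split $[1:m]$ into four segments of length $2Q$, and identify $|a\rangle\in\mathbb C^4$ with the normalized indicator of segment $a$. Then $\mathbb C^m=\mathbb C^4\oplus\mathcal V$, where $\mathcal V$ consists of the vectors that sum to zero on every segment. For a word $y\in\{\pm1\}^m$, write $\hat y=y/\sqrt m$.

For $b\in\{0,1,2,3\}$, choose a word $y_b$ whose sum on segment $a$ is the even integer $2Q\langle a|E_l|b\rangle$. Then
$$\hat y_b=\tfrac12e_{l,b}+v_b,\qquad v_b\in\mathcal V,\quad\|v_b\|\le1.\tag{3}$$
Call a word *balanced* if it lies in $\mathcal V$. By symmetry, the average of $\mathsf P(\hat y)$ over balanced words is $\Pi_{\mathcal V}/(m-4)$, where $\Pi_{\mathcal V}$ projects onto $\mathcal V$.

Define a measure $\mu$ on pairs $(x,y)$ by
$$\mu(+,y_b)=t^{1-2b},\qquad\mu(-,y_b)=t^{2b-5},$$
and, for each $x$, an additional mass $t^{-3}$ spread uniformly over the pairs $(x,y)$ with $y$ balanced. These weights satisfy
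$$\sum_x\mu(x,y_b)\,w_x(a)\ \begin{cases}\ge t^{-1},&a\ne b,\\ \le2t,&a=b,\end{cases}\qquad\qquad t^{-3}\sum_xw_x(a)\ge t^{-1}.\tag{4}$$
For $u=\pm1$, let $\mu_u$ be $\mu$ with one extra unit of mass at $(u,y_0)$. Both measures have the same total mass $Z\asymp t^{-5}=L^{80}$.

Let $M=\lceil\nu/(m\theta^2)\rceil\asymp L^{117}$, and let $U=\pm1$ be uniform. The dealer draws $(x,y)$ from $\mu_U/Z$, draws independent uniform signs $r_1,\dots,r_M$, and transmits
$$(x,\ r_1y,\ \dots,\ r_My).$$
The first letter is the header, and each $r_iy$ is a *block*. The total length is $N=1+Mm\asymp L^{122}$.

### D. Analysis

Let $d_l$ be the Bures distance between the states of User $l$ given $U=+1$ and given $U=-1$. Let $d_{\rm E}$ be the same distance for the coalition of all other users.

#### 1) Reliability

In each block, User $l$ measures the Hamming weight of its $m$ qubits. The outcome is one with probability $m\theta^2(1-\theta^2)^{m-1}$, for every input. In that case the state left in the weight-one subspace $\mathbb C^m$ is $\mathsf P(\hat y)$. Hence the user obtains a copy of $\hat y$ with an input-independent probability $\nu'\asymp\nu$.

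Let $g$ be a unit vector with $g_a$ proportional to $1/\prod_{b\ne a}(z_l(a)-z_l(b))$. Then $|g_0|\gtrsim1$, and $\sum_ag_az_l(a)^k=0$ for $k=0,1,2$. Therefore $\sum_ag_a|aa\rangle$ is orthogonal to $\mathcal N_l\otimes\mathcal N_l$, and
$$G\triangleq(E_l^{-1}\otimes E_l^{-1})\sum_ag_a|aa\rangle\quad\text{satisfies}\quad\|G\|\le1/s .$$
Regard $G$ as a vector in $\mathbb C^4\otimes\mathbb C^m$. By (3), $\langle G,e_{l,a}\otimes\hat y_b\rangle=\frac12g_a\delta_{ab}$. Also, $G$ is orthogonal to $e_{l,a}\otimes\hat y$ for balanced $y$.

If its header tag is present and it has a copy of $\hat y$, the user projects these two systems onto $G/\|G\|$ and accepts on success. Otherwise it rejects. Given $U=u$, it accepts with probability
$$\frac{p\nu'}{4Z\|G\|^2}\sum_{x,a}\frac{\mu_u(x,y_a)\,w_x(a)\,g_a^2}{n_{l,x}} .$$
For $u=+1$, the extra mass makes the sum $\gtrsim1$. For $u=-1$, the sum is $\lesssim t$, by (4) and $w_-(0)=0$. Thus
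$$Z\,d_l^2\gtrsim p\nu s^2=L^{-130}.\tag{5}$$

#### 2) Security

In one block, the coalition holds $K=(L-1)m$ qubits and $K$ tag registers. Let $\Omega(y)$ be their state, averaged over the sign of the block.

**Lemma 6.** There are a state $\omega$, a number $\gamma\le K\theta^2$, and an isometry $V$, none depending on $y$, such that
$$d^2\big(\Omega(y),\ (1-\gamma)\omega+\gamma\,\mathsf P(V\hat y)\big)\le K^2(p+\theta^2)^2 .$$

*Proof:* Let $r$ be the sign, and decompose $\Omega(y)$ according to which tags are present.

Suppose that no tag is present. The weight-one component of the qubits is $r\sqrt{\gamma_1}\,V\hat y$, for a fixed isometry $V$ and a fixed $\gamma_1\le K\theta^2$. Weights above one have probability at most $K^2\theta^4/2$. Replacing the qubits by $\sqrt{1-\gamma_1}\,|0\cdots0\rangle+r\sqrt{\gamma_1}\,V\hat y$ therefore costs at most $K^2\theta^4$. Averaging over $r$ removes the cross terms.

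Exactly one tag is present with probability at most $Kp$. In this case, replacing the qubits by $|0\cdots0\rangle$ costs at most $2K\theta^2$. The tag then sees one uniformly random letter, so the resulting state does not depend on $y$.

Two or more tags are present with probability at most $K^2p^2/2$. In this case, replacing everything by a fixed state costs at most $2$.

The total cost is at most $K^2\theta^4+2K^2p\theta^2+K^2p^2$. ∎

For $j\ne l$ and $k\ge0$, define
$$\eta_{u,k}=\sum_{x,y}\mu_u(x,y)\,\rho_{j,x}\otimes\mathsf P(\hat y)^{\otimes k}.$$
This is the unnormalized state of the header tag of User $j$ together with $k$ copies of the reference.

**Lemma 7.** The quantity $d^2(\eta_{+,k},\eta_{-,k})$ is at most $t^3$ for $k=0$, is $\lesssim L^{-9}$ for $k=1$, and is at most $2$ for every $k$.

*Proof:* Write $\eta_{u,k}=\tau+\rho_{j,u}\otimes\mathsf P(\hat y_0)^{\otimes k}$, where $\tau$ is the contribution of $\mu$. Dropping $\tau$ gives the bound $2$. For $k=0$, we have $\rho_{j,u}\le t^3\tau$ for both values of $u$, so Lemma 2 and the triangle inequality give the claim.

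Let $k=1$. Since $\mu(-,y_0)=t^{-5}$, Lemma 2 gives $d^2(\eta_{-,1},\tau)\le t^5$. Up to a positive operator of trace $\lesssim t^2$, the operator $\eta_{+,1}$ equals $\tau+\mathsf P(\phi)/n_{j,+}$, where $\phi=e_{j,0}\otimes\hat y_0$. Define
$$c_{ab}=\frac{z_j(a)-z_l(b)}{z_j(0)-z_l(0)},\qquad c=\sum_{a,b}c_{ab}|ab\rangle .$$
Since $j\ne l$, we have $|c_{ab}|\le4L$. Moreover, $c_{00}=1$ and $c_{aa}=0$ for $a\ne0$. The vector $c$ lies in $\mathcal N_j\otimes\mathcal N_l$, so
$$\sum_{a,b}c_{ab}\,e_{j,a}\otimes e_{l,b}=s^2c .$$
Substituting (3) gives
$$\phi'\triangleq\phi-\tfrac12s^2c=\sum_{a,b}c_{ab}\,e_{j,a}\otimes v_b-\sum_{a\ne b}c_{ab}\,e_{j,a}\otimes\hat y_b.\tag{6}$$

By (4) and $n_{j,x}\le2$,
$$\mathsf P(e_{j,a}\otimes v_b)\le\mathsf P(e_{j,a})\otimes\Pi_{\mathcal V}\le2mt\,\tau,\qquad\mathsf P(e_{j,a}\otimes\hat y_b)\le2t\,\tau\quad(a\ne b).$$
The right side of (6) has $28$ terms, so the Cauchy–Schwarz inequality yields $\mathsf P(\phi')\le\kappa\tau$ with $\kappa\lesssim L^2mt$. Also, $\|\phi-\phi'\|\le8Ls^2$. Replacing $\phi$ by $\phi'$ and applying Lemma 2, we obtain
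$$d^2(\eta_{+,1},\tau)\lesssim t^2+L^2s^4+L^2mt\lesssim L^{-9}.$$
The triangle inequality completes the proof. ∎

We now bound $Z\,d_{\rm E}^2$ by splitting according to which of the coalition's header tags are present.

*No header tag is present.* Drop the contribution of $\mu$. The two remaining states differ only in the $L-1$ header qubits. This case contributes at most $4L\theta^2=4L^{-131}$.

*At least two header tags are present.* Dropping the contribution of $\mu$ shows that this case contributes at most $L^2p^2=L^{-226}$.

*Only the header tag of User $j$ is present.* Replace the header qubits by $|0\cdots0\rangle$, and replace every block as in Lemma 6. For each $u$, the cost is at most
$$Z\big(2L\theta^2+MK^2(p+\theta^2)^2\big)\lesssim L^{80}\cdot L^{117+12-228}=L^{-19}.$$
After this replacement, the coalition's state is produced by a fixed channel from the tag and $k$ copies of $\hat y$. Here $k$ is binomial with parameters $(M,\gamma)$, independently of $(x,y)$, and $M\gamma\lesssim L\nu=L^{-9}$. By Lemma 7, the squared distance in this case is
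$$\lesssim L^{-19}+t^3+M\gamma\,L^{-9}+(M\gamma)^2\lesssim L^{-18}.$$
There are fewer than $L$ choices of $j$, each of probability at most $p$, and $Lp\cdot L^{-18}=L^{-131}$.

Adding the three cases gives
$$Z\,d_{\rm E}^2\lesssim L^{-131}.\tag{7}$$

#### 3) Achievable Rate

By (5), (7), and Lemma 1,
$$I(U;Y_l^N)\gtrsim L^{-210},\qquad I(U;Y^N_{[1:L]\setminus\{l\}})\lesssim L^{-211}\log L .$$
Apply the wiretap coding theorem to $N$ uses of the channel. The private rate per use is $\gtrsim L^{-210}/N\asymp L^{-332}$, uniformly in $l$. Hence $C_{\rm priv}(W^{(L)})\ge L^{-333}$ for large $L$. Lemma 3 gives the remaining claims. ∎

## VII. Proof of Theorem 2

By Lemma 3, $C_{\rm priv}(W)\le L\,C(W,\mathbb M_L)$. It therefore suffices to bound $C(W,\mathbb M_L)$ from above for every $W$, and $C_{\rm priv}(W)$ from below for some $W$.

### A. Converse

By the wiretap converse [13],
$$C(W,\mathbb M_L)\le\min_{\mathcal A\in\mathbb M_L,\ \mathcal B\notin\mathbb M_L}\ \max_{P_{UX}}\big[I(U;Y_{\mathcal A})-I(U;Y_{\mathcal B})\big].\tag{8}$$
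For fixed alphabets, the right side is continuous in $W$. In bounding it, we may therefore assume that all transition probabilities are positive.

#### 1) Two quadratic forms

Let $V$ be a classical channel and $\pi$ a positive input distribution. For $\xi\in\mathbb R^q$ with zero sum, define
$$J_{V,\pi}(\xi)=\sum_y\frac{(\sum_x\xi_xV(y|x))^2}{\sum_x\pi_xV(y|x)},\qquad\Phi_{V,\pi}(\xi)=\max_T\Big[2\sum_x\xi_x\mathbb E_xT-\sum_x\pi_x\operatorname{Var}_xT\Big].$$
Here $T$ ranges over real functions of the output, and $\mathbb E_x,\operatorname{Var}_x$ refer to input $x$. Both are positive semi-definite quadratic forms in dimension $q-1$. The Hessian of $H(V(\pi))$ is $-J_{V,\pi}/\ln2$. We need three properties.

(i) $\Phi_{W_{\mathcal G},\pi}\ge\sum_{i\in\mathcal G}\Phi_{W_i,\pi}$, where $W_{\mathcal G}$ is the channel to the set $\mathcal G$. To see this, restrict to $T=\sum_iT_i(Y_i)$ and use conditional independence.

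(ii) If $\pi\le2\pi'$ entrywise, then $\Phi_{V,\pi}\ge\frac12\Phi_{V,\pi'}$. This follows by rescaling $T$.

(iii) If $\Phi_{V,\pi}\le\Phi_{V',\pi}$, then $J_{V,\pi}\le J_{V',\pi}$.

To prove (iii), note that $J_{V,\pi}(\xi)=\max_T[2\sum_x\xi_x\mathbb E_xT-\operatorname{Var}T]$, with the variance taken under the input distribution $\pi$. The law of total variance gives
$$\operatorname{Var}T=\sum_x\pi_x\operatorname{Var}_xT+\max_\chi\Big[2\sum_x\chi_x\mathbb E_xT-\sum_x\chi_x^2/\pi_x\Big],$$
where $\chi$ has zero sum. The resulting quadratic objective is strictly convex in $\chi$ and strictly concave in $T$ modulo constants. Exchanging the two optimizations yields
$$J_{V,\pi}(\xi)=\min_\chi\Big[\Phi_{V,\pi}(\xi-\chi)+\sum_x\chi_x^2/\pi_x\Big],$$
which implies (iii).

#### 2) A small set dominates every other user

Let $D$ be an integer with $\varepsilon\triangleq q2^{-D}\le1/2$, and let $\mathcal P=\{\pi:\min_x\pi_x\ge2^{-D}\}$. Partition $\mathcal P$ into cells according to $(\lceil\log(1/\pi_x)\rceil)_x$. Some entry of this vector is at most $\lceil\log q\rceil$, so there are at most $q\lceil\log q\rceil D^{q-1}$ cells.

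Take any set of users. In each cell, choose a point $\pi'$ and apply Lemma 5 to their forms $\Phi_{W_i,\pi'}$. Let $\mathcal G$ be the union of the selected sets. Its size is at most
$$\Gamma\triangleq5(q-1)\,q\lceil\log q\rceil D^{q-1}.$$
For every unselected user $j$ of the set and every $\pi$ in the cell of $\pi'$, properties (i) and (ii) give
$$\Phi_{W_j,\pi}\le2\Phi_{W_j,\pi'}\le\tfrac12\sum_{i\in\mathcal G}\Phi_{W_i,\pi'}\le\Phi_{W_{\mathcal G},\pi}.$$
By (iii), $H(W_{\mathcal G}(\pi))-H(W_j(\pi))$ is concave on $\mathcal P$. Lemma 4 then gives
$$I(U;Y_j)\le I(U;Y_{\mathcal G})+2h(\varepsilon)\qquad\text{for all }P_{UX}.\tag{9}$$

#### 3) Choice of the two coalitions

Apply this selection to the odd users to obtain $\mathcal G_1$. Apply it to the even users whose partners are outside $\mathcal G_1$ to obtain $\mathcal G_2$. The set $\mathcal B=\mathcal G_1\cup\mathcal G_2$ is unauthorized. If $L>4\Gamma$, some pair $\{j,j+1\}$, with $j$ odd, is disjoint from $\mathcal B$.

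Conditioning on the classical outputs of other users changes only $P_{UX}$, so (9) also holds conditionally. Hence
$$\begin{aligned}I(U;Y_jY_{j+1})&\le I(U;Y_{j+1})+I(U;Y_{\mathcal G_1}|Y_{j+1})+2h(\varepsilon)\\&=I(U;Y_{\mathcal G_1})+I(U;Y_{j+1}|Y_{\mathcal G_1})+2h(\varepsilon)\\&\le I(U;Y_{\mathcal B})+4h(\varepsilon).\end{aligned}$$
By (8), $C(W,\mathbb M_L)\le4h(q2^{-D})$ whenever $L>4\Gamma$. The largest such $D$ is $\asymp L^{1/(q-1)}$. For $q=2$ the condition is $L>40D$, which gives the bound $O(L\,2^{-L/40})$.

### B. Achievability

Let $\mathcal X=\{0,\dots,q-1\}$ and $D=\lceil L^{1/(q-1)}\rceil$. Label the users by distinct vectors $k\in\mathbb Z^q$ with $k_1,\dots,k_{q-1}\in[1:D]$ and $\sum_xk_x=0$. Let $\lambda\ge2$ be a constant chosen below, and set $\varepsilon=L^{-2}\lambda^{-2qD}$. User $k$ receives a bit that equals one with probability
$$W_k(1|x)=\varepsilon\lambda^{2k_0-k_x}\le\varepsilon .$$

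To address User $k$, let a uniform bit $U$ select between the input distributions
$$\pi_x=\frac{\lambda^{k_x}}{\sum_{x'}\lambda^{k_{x'}}}\qquad\text{and}\qquad\pi'=(1-\pi_0)\pi+\pi_0\delta_0,$$
where $\delta_0$ is the point mass at $0$. Let $a_j,a_j'$ be the resulting probabilities that User $j$ receives a one. Set
$$\Lambda=\pi_0W_k(1|0)\ge\varepsilon\lambda^{-(2q-1)D}/q .$$

We have $a'_j-a_j=\pi_0(W_j(1|0)-a_j)$. Also, $a_j\le W_j(1|0)/2$, because $\pi_0\le\lambda^{-2}$ and $W_j(1|x)\le\lambda^{-2}W_j(1|0)$ for $x\ne0$. Direct substitution now gives
$$a_k=q\Lambda,\qquad\frac\Lambda2\le a_k'-a_k\le\Lambda,\qquad\frac{(a_j'-a_j)^2}{a_j}\le\frac{\Lambda}{\sum_x\lambda^{k_x-j_x}}\le\Lambda\,\lambda^{-\|k-j\|_\infty/q}.$$
The last step uses that $k-j$ has zero sum. By Lemma 1, $I(U;Y_k)\gtrsim\Lambda$, with a constant independent of $\lambda$.

Consider the other users. Their joint distribution is within $O(L^2\varepsilon^2)$ in total variation of the one in which User $j$ alone receives a one with probability $a_j$ (respectively $a_j'$), and otherwise all receive zeros. By Lemma 1 and $L^2\varepsilon^2\le q\Lambda/\lambda$, their information about $U$ is
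$$\lesssim L^2\varepsilon^2+\sum_{j\ne k}\frac{(a'_j-a_j)^2}{a_j}\le\Lambda\Big(\frac q\lambda+\sum_{v\in\mathbb Z^q\setminus\{0\}}\lambda^{-\|v\|_\infty/q}\Big).$$
The bracket tends to zero as $\lambda\to\infty$. For a large $\lambda$ that depends only on $q$, User $k$ therefore has private rate $\gtrsim\Lambda\ge\exp(-O(D))$. ∎

## VIII. Conclusion

For independent noise and a fixed number $q$ of inputs, the best secret sharing capacity for the pairing structure is $\exp(-\Theta(L^{1/(q-1)}))$ with classical outputs and $L^{-\Theta(1)}$ with quantum outputs. On the quantum channel constructed here, the rate (1) is exponentially below capacity. The optimal exponent in Corollary 1 remains open, as does the question of whether one qubit per user suffices with a binary input.

## Appendix A: Proof of Theorem 3

### Part (a)

Fix $P_{X^n}$. For a product channel, the function
$$f(\mathcal T)\triangleq I(X^n;Y_{\mathcal T}^n)=H(Y^n_{\mathcal T})-\sum_{l\in\mathcal T}H(Y_l^n|X^n)$$
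is submodular by strong subadditivity. We use the doubling argument behind the exponential lower bounds on submodular goal values [15], [16].

Let $\varphi(\mathcal T)=\min_{\mathcal A\in\mathbb M_L}f(\mathcal A)-f(\mathcal T)$. The bracket in (1) equals $R\triangleq\min_{\mathcal B\notin\mathbb M_L}\varphi(\mathcal B)$. If $\mathcal T$ is disjoint from a pair $\{l,l'\}$, then $\varphi(\mathcal T\cup\{l,l'\})\le0$, so submodularity gives
$$\varphi(\mathcal T)\ge\varphi(\mathcal T\cup\{l\})+\varphi(\mathcal T\cup\{l'\}).$$
Applying this to each pair in turn produces $2^{L/2}$ unauthorized sets. Hence $n\log q\ge\varphi(\emptyset)\ge2^{L/2}R$. ∎

### Part (b)

Let $\mathcal A$ be a pair, and let $\mathcal B$ contain one user from each pair. Let $\omega_{\mathcal T}(\pi)$ be the state of a set $\mathcal T$ when the input $+1$ has probability $\pi$, and set $J_{\mathcal T}(\pi)=-\frac{\partial^2}{\partial\pi^2}H(\omega_{\mathcal T}(\pi))$.

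By Lemma 4, it suffices to show that $J_{\mathcal A}\le J_{\mathcal B}$ on $[2^{-c_1L},1-2^{-c_1L}]$ for some constant $c_1>0$. We treat $\pi\le1/2$. The other half follows by exchanging the inputs and replacing each index $a$ by $3-a$.

With $\omega=\omega_{\mathcal T}(\pi)$ and $\Delta=\partial\omega/\partial\pi$,
$$J_{\mathcal T}(\pi)\ln2=\int_0^\infty\operatorname{Tr}\big[\Delta(\omega+r)^{-1}\Delta(\omega+r)^{-1}\big]\,\mathrm dr .$$
The integral is decreasing and homogeneous of degree $-1$ in $\omega$. For $\pi'\in[\pi/2,\pi]$ we have $\omega/2\le\omega_{\mathcal T}(\pi')\le2\omega$, and hence $J_{\mathcal T}(\pi')\asymp J_{\mathcal T}(\pi)$. The two equiprobable states $\omega_{\mathcal T}(\pi/2)$ and $\omega_{\mathcal T}(\pi)$ therefore have Holevo information $\asymp\pi^2J_{\mathcal T}(\pi)$. If $b_{\mathcal T}$ is their squared Bures distance, Lemma 1 gives
$$\pi^2J_{\mathcal A}(\pi)\lesssim h(b_{\mathcal A}/4),\qquad\pi^2J_{\mathcal B}(\pi)\gtrsim b_{\mathcal B}.\tag{10}$$
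We claim that
$$b_{\mathcal A}\lesssim F\quad\text{and}\quad b_{\mathcal B}\gtrsim LF,\qquad\text{where }F\triangleq p\Big(s^2\pi+\frac{\pi^2}{\pi+t^2}\Big).\tag{11}$$
For $\pi\ge2^{-c_1L}$, we have $\log(1/F)\le c_1L+120\log L$. Thus (10) and (11) imply $J_{\mathcal A}\le J_{\mathcal B}$ when $c_1$ is small and $L$ is large.

*Upper bound in (11).* Since $F$ increases with $\pi$, the triangle inequality reduces the claim to $d^2(\omega_{\mathcal A}(0),\omega_{\mathcal A}(\pi))\lesssim F$. Replacing $\psi_+$ by $\psi_-$ costs $\lesssim\pi\theta^2\le F$, after which the qubits factor out. The event that both tags are present contributes at most $2\pi p^2\le F$, and the event that neither is present contributes zero.

The event that only the tag of User $j$ is present contributes
$$\lesssim p\big(\pi^2+d^2(\tau,\tau+\pi\rho_{j,+})\big),\qquad\text{where }\tau=(1-\pi)\rho_{j,-}.$$
The last squared distance is at most $\pi$. For a second bound, note that $\mathcal N_j$ contains vectors of bounded norm whose first two entries are $(1,0)$ and $(0,1)$. Applying $E_j$ to them shows that $e_{j,0}$ and $e_{j,1}$ are within $O(s)$ of bounded linear combinations of $e_{j,2}$ and $e_{j,3}$. So, at cost $O(s^2)$, we can replace $\rho_{j,+}$ by an operator of bounded trace that is at most $O(t^{-2})\rho_{j,-}$. Lemma 2 then gives $d^2(\tau,\tau+\pi\rho_{j,+})\lesssim s^2\pi+\pi^2/t^2$. The smaller of the two bounds proves $b_{\mathcal A}\lesssim F$.

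*Lower bound in (11).* Let every $j\in\mathcal B$ test its tag when it is present, and let $P_\pm$ be the probability that some test accepts under input $\pm1$. Whenever $P_-\le P_+/2$,
$$b_{\mathcal B}\gtrsim\frac{\pi^2P_+^2}{\pi P_++P_-}.$$
If each user projects onto the line through $E_j^{-1}|0\rangle$, then $P_+\gtrsim Lps^2$ and $P_-=0$. If each user projects onto $e_{j,3}^\perp$, then $P_+\gtrsim Lp$ by (2), and $P_-\lesssim Lpt^2$. These two tests give the two terms of $LF$. ∎

## Appendix B: Proof of Corollary 1

The lower bound is Theorem 1, with an input repeated if $q>2$.

For the upper bound, take a sequence of codes that achieves rate $R$, and define $f$ as in Appendix A. Let $\mathcal B$ be unauthorized and disjoint from a pair $\mathcal A$. Fano's inequality and security give
$$nR-o(n)\le I(S;Y^n_{\mathcal A}|Y^n_{\mathcal B})\le f(\mathcal A\cup\mathcal B)-f(\mathcal B).$$
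By submodularity, adding one of the two members of $\mathcal A$ to $\mathcal B$ increases $f$ by at least $(nR-o(n))/2$, and the set remains unauthorized. Starting from the empty set and doing this for all $L/2$ pairs yields $L(nR-o(n))/4\le n\log q$. ∎
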